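# Garbage In, Policy Out: Bootstrapping Exploration with Black-Box Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

Many decision systems consist of a predictor, which estimates the distributions of $K$ arms from context, and a planner, which turns these distributions into a policy. We show that such a system can be made to explore by mixing random pseudo outcomes into the input of the planner. We call the algorithm Gipo, for *garbage in, policy out*. The pulls must be independent and observed, and the agent must know some way to pull each arm. Otherwise, the reward is any bounded function of the outcomes, the outcome spaces are arbitrary, and the planner is any $\alpha$-approximation algorithm. We prove a $\tilde O(\sqrt{K(L+1)n\beta})$ bound on the $n$-round $\alpha$-regret. Here $\beta$ is the error of the predictor, which is $O(\log|\mathcal F|)$ for a finite model class $\mathcal F$, and $L$ bounds the number of pairs of pulls of the same arm in one round. Up to logarithmic factors, the bound is optimal in all four parameters among agents that make polynomially many calls to the planner.

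## 1 Introduction

A bandit agent can explore by perturbing its data and then acting greedily. Kveton et al. (2019a) proved this for Giro, an algorithm that adds pseudo rewards to the history of each arm and resamples that history. Their motivation was generality. Confidence sets and posteriors have to be designed anew for each problem, whereas perturbed data can be passed to whatever method already solves it. Their regret bound, however, is for a Bernoulli bandit.

A structured problem differs from a Bernoulli bandit in two ways. The distributions of the arms depend on context, through a model such as a neural network. And the decision is a policy that pulls many arms, adaptively and perhaps repeatedly, and earns a non-linear function of their outcomes. Examples are a sequence of diagnostic tests, a ranked list, and an ordering rule for an inventory. Such policies come from specialized planners, which take distributions as input and are often only approximate.

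Known exploration strategies need more than such a planner. *Optimism* maximizes jointly over policies and plausible models. This reduces to ordinary planning in *monotone* problems, where we know which outcomes are favorable (Chen et al., 2016; Agarwal et al., 2024). *Thompson sampling* only calls the planner, but its regret can be exponential in the number of pulled arms, and linear in the horizon if the planner is approximate (Wang and Chen, 2018). General *reductions to estimation* accept any predictor, but solve a minimax problem over all policies (Foster et al., 2021).

We show that perturbed data suffice when both the predictor and the planner are black boxes. Our contributions are as follows. First, we propose Gipo, whose pseudo outcomes do not depend on the reward function. Second, we prove that these pseudo outcomes induce optimism for every bounded reward. Third, we bound the regret of Gipo, for adversarial contexts with an online predictor and for i.i.d. contexts with an offline one. Finally, we prove a matching lower bound. Together, the two bounds show that the optimal regret of exploration through a planner is
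$$\tilde\Theta\Big(\sqrt{K(L+1)\,n\log|\mathcal F|}\Big).$$
In particular, if no arm is pulled twice in a round, every problem in our setting can be learned at the minimax rate of a $K$-armed contextual bandit.

## 2 Setting

We write $[n]=\{1,\dots,n\}$ and $Pf=\int f\,dP$. The squared Hellinger distance is $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. All spaces are standard Borel, all maps are measurable, and $C$ denotes absolute constants.

There are $K$ arms, each with its own outcome space. A *model* $Q=(Q_1,\dots,Q_K)$ says that each pull of arm $i$ returns an independent draw from $Q_i$. A *policy* $\pi$ pulls arms one at a time and eventually stops, deciding from a random seed and the outcomes so far. Its *transcript* $\tau$ lists the seed, pulls, and outcomes, and has law $Q^\pi$. The policy comes with a reward function $r_\pi(\tau)\in[0,1]$, and its value is $V(\pi,Q)=Q^\pi r_\pi$. Rewards with unknown distributions are treated as outcomes.

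A transcript with $t_i$ pulls of arm $i$ has $\sum_i\binom{t_i}{2}$ *repeated pairs*. We assume that this number never exceeds a known integer $L$, and set
$$a=L+1 .$$
Then no arm is pulled more than $a$ times in a round. Note that $L=0$ still allows a policy to pull all $K$ arms.

In round $t\in[n]$, the agent observes context $x_t$, runs a policy $\pi^{(t)}$ in the unknown model $P(x_t)$, and observes the transcript. Each context $x$ has a set of feasible policies $\Pi_x$. For $\alpha\in(0,1]$, the *$\alpha$-regret* is
$$R_\alpha(n)=\mathbb E\sum_{t=1}^n\Big[\alpha\sup_{\pi\in\Pi_{x_t}}V(\pi,P(x_t))-V(\pi^{(t)},P(x_t))\Big].$$

The agent has three tools.

**Planner.** Given $x$ and any model $Q$, the planner returns $\mathrm{Plan}_x(Q)\in\Pi_x$, whose value in $Q$ is at least $\alpha\sup_{\pi\in\Pi_x}V(\pi,Q)$. If the planner is randomized, this holds in expectation. The agent can simulate the policies that it holds. If $\alpha<1$, it can also evaluate them in a given model.

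**Probes.** For each context and arm, the agent knows a policy that always pulls that arm. This *probe* may earn nothing. It plays the role of the initial pulls in Giro.

**Predictor.** An *online* predictor outputs a model $Q_t$ after seeing $x_t$ and the earlier rounds. It has error $\beta$ if, however the contexts and policies are chosen,
$$\mathbb E\sum_{t=1}^nH^2\big(P(x_t)^{\pi^{(t)}},Q_t^{\pi^{(t)}}\big)\le\beta .$$
An *offline* predictor fits a map $x\mapsto Q(x)$ to the first $t$ rounds. Let $\Lambda_s$ be the law of $(x_s,\pi^{(s)})$ given the rounds before $s$. The predictor has error $\beta$ if, for all $t\le n$,
$$\mathbb E\sum_{s=1}^t\int H^2\big(P(x)^\pi,Q(x)^\pi\big)\,d\Lambda_s(x,\pi)\le\beta .$$
This only asks for accuracy on the distributions that generated the training data.

## 3 Planning with Perturbed Models

The simplest way to explore with these tools is to perturb the estimated model and run the policy that the planner returns. We first show that the perturbation of Giro cannot be used for this.

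### 3.1 Linear Regret

Giro shrinks all mean rewards toward $1/2$. This keeps the order of the arms, but not the order of policies. Consider $K$ binary arms that always return $1$. A risky policy pulls all arms and earns the product of their outcomes. A safe policy earns $1/2$.

**Lemma 1.** *Give an exact planner the bootstrap means of Giro, with at least one pseudo reward of each kind per observation. After any history in which all arms were pulled, the planner returns the risky policy with probability at most $2(2/3)^K$.*

*Proof.* The bootstrap means are independent and their expectations are at most $2/3$. The risky policy is returned only if their product is at least $1/2$. Apply Markov's inequality. ∎

The risky policy is optimal, so the regret is linear for any $K\ge2$. We also cannot use only favorable pseudo outcomes, because a general reward does not tell us which ones they are.

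## 4 Garbage In, Policy Out

### 4.1 Algorithm Gipo

Gipo draws its pseudo outcomes from the estimated model itself. An arm with count $N_i\ge a$ has a fraction $a/N_i$ of its distribution replaced by them. There is one tunable parameter, an integer $m\ge\max\{3,Ka\}$.

> **Algorithm 1.** $\mathrm{Garbage}(Q,N)$
>
> 1. Draw a *grain* $\kappa$ uniformly from $\{1,2^{-1},\dots,2^{-\lceil\log_2m\rceil}\}$.
> 2. For each arm $i$, let $u_i=a/N_i$ and $b_i=\lceil u_i/\kappa\rceil$. Draw independent pseudo outcomes $Y_{i,1},\dots,Y_{i,b_i}\sim Q_i$.
> 3. Return the model $\tilde Q$ with $\tilde Q_i=(1-u_i)Q_i+\frac{u_i}{b_i}\sum_{l=1}^{b_i}\delta_{Y_{i,l}}$.

Since a context may never repeat, the counts cannot be read from the history. Gipo obtains them by *rehearsing* in the estimated model.

> **Algorithm 2.** Rehearsal in context $x$ with models $Q^1,\dots,Q^m$
>
> 1. Let $\pi_1,\dots,\pi_{Ka}$ be the $K$ probes, each repeated $a$ times.
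> 2. For $k=Ka+1,\dots,m$:
>    - Simulate each of $\pi_1,\dots,\pi_{k-1}$ once in $Q^k$. Let $N_i$ be the total number of pulls of arm $i$.
>    - Let $\tilde Q=\mathrm{Garbage}(Q^k,N)$.
>    - Let $\pi_k$ be the policy with the highest value in $\tilde Q$ among $\mathrm{Plan}_x(\tilde Q),\pi_{Ka+1},\dots,\pi_{k-1}$.

With an exact planner, we simply take $\pi_k=\mathrm{Plan}_x(\tilde Q)$. The agent then never uses the reward function.

### 4.2 Informal Justification

Let $g_i(y)$ be the first-order effect on the value of the optimal policy of moving mass in $Q_i$ to outcome $y$. For a small $\eta$, consider the model
$$Q_i'=(1+\eta g_i/N_i)\,Q_i .$$
This is a gradient step that is longer for arms with lower counts. It raises the value by enough to offset the estimation error, up to a term proportional to $\sum_iN_iH^2(P_i,Q_i)$. The predictor keeps that term small.

The agent cannot compute $Q'$, because it does not know the optimal policy. But $Q_i'$ would be the mean of $\tilde Q_i$ if the pseudo outcomes were drawn from $(1+\eta g_i/a)Q_i$. Since the reward is bounded, the variances of the $g_i$ sum to at most $a/4$, regardless of $K$ and the outcome spaces. As a result, tilted pseudo outcomes are hard to distinguish from untilted ones, and the garbage often takes the gradient step by chance.

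The grain deals with repeated pulls. A policy that pulls an arm twice may see the same pseudo outcome twice, which can lower its value. A fine grain makes this rare, but also makes the garbage average out. We show that one of the grains in Algorithm 1 balances the two effects.

### 4.3 Contextual Gipo

With an online predictor, Gipo rehearses in context $x_t$ with $Q^1=\dots=Q^m=Q_t$. It then runs $\pi_k$ for a uniformly random $k\in[m]$.

With an offline predictor, Gipo divides the rounds into $m$ blocks of length $\lfloor n/m\rfloor$, and acts arbitrarily in the leftover rounds. Before block $k$, it fits $Q^k(\cdot)$ to all data. In round $t$ of block $k$, it performs the first $k$ steps of a fresh rehearsal with $Q^1(x_t),\dots,Q^k(x_t)$, and runs $\pi_k$.

In both cases, a round takes at most $m$ planner calls and $m^2$ simulations.

## 5 Analysis

We analyze one rehearsal in Section 5.1 and derive the regret bound in Section 5.2. The lower bound is in Section 5.3.

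### 5.1 Rehearsal

**Theorem 1.** *For any context $x$, models $P,Q^1,\dots,Q^m$, and policy $\pi^*\in\Pi_x$, Algorithm 2 satisfies*
$$\sum_{k=1}^m\mathbb E\big[\alpha V(\pi^*,P)-V(\pi_k,P)\big]\le CKa\ln^2m+C\ln m\sum_{k=1}^m\mathbb E[I_k],$$
*where $I_k=\sum_{j<k}H^2\big(P^{\pi_j},(Q^k)^{\pi_j}\big)$.*

The proof is in Appendix A. Note that $Q^k$ only has to be accurate on the policies that precede step $k$.

The proof rests on two lemmas, both proved in Appendix D. Fix models $P,Q$ and counts $N_i\ge a$. Let $\tilde Q=\mathrm{Garbage}(Q,N)$, let $h_i(\pi)$ be the expected number of pulls of arm $i$ by $\pi$ in $P$, and define
$$e_i=H^2(P_i,Q_i),\qquad \delta=\sum_iN_ie_i,\qquad\lambda=\ln m,\qquad c=e^2(\lceil\log_2m\rceil+1).$$

**Lemma 2 (optimism).** *For any policy $\pi$, there is a function $\rho$ of the grain and the pseudo outcomes such that $0\le\rho\le c$, $\mathbb E[\rho]\le1$, and*
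$$\mathbb E\big[\rho\,V(\pi,\tilde Q)\big]\ge V(\pi,P)-324\lambda\delta-2a/m .$$

**Lemma 3 (concentration).** *For any policy $\pi$ and any realization of $\tilde Q$,*
$$|V(\pi,\tilde Q)-V(\pi,P)|\le2\sum_iu_ih_i(\pi)+7\delta .$$

Lemma 2 is our main technical result. It takes the place of the bound on the inverse probability of optimism in the analysis of Giro.

### 5.2 Regret of Gipo

**Theorem 2.** *Let $\beta\ge1$ and $\max\{3,Ka\}\le m\le n$. Suppose that the contexts are arbitrary and the predictor is online, or that the contexts are i.i.d. and the predictor is offline. If the predictor has error $\beta$, then*
$$R_\alpha(n)\le C\Big(\frac{nKa\ln^2m}{m}+m\beta\ln m\Big).$$
*For a suitable $m$,*
$$R_\alpha(n)=O\Big(\sqrt{K(L+1)\,n\beta}\,\ln^{3/2}n\Big).$$
*If $P(\cdot)$ belongs to a known finite class $\mathcal F$, both kinds of predictors exist with error $O(\ln|\mathcal F|)$.*

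The proof is in Appendix B. The offline predictor in the last claim is maximum likelihood.

### 5.3 Lower Bound

We say that an agent is *planner-based* if it learns about $\Pi_x$ only by calling the planner, and in context $x$ runs only probes and policies returned for $x$. Its queries can be arbitrary and adaptive, and its other computation is unlimited.

**Theorem 3.** *Let $L\ge3$, $K\ge1$, $D\ge1$, $U\ge2$, and $n\ge CKD(L^3+\ln U)$. There is a class $\mathcal F$ with $\ln|\mathcal F|\le CD\ln U\ln n$ such that the following holds. For any planner-based agent that knows $\mathcal F$ and makes at most $U$ planner calls, there is a problem with i.i.d. contexts, $P(\cdot)\in\mathcal F$, and an exact planner, in which*
$$R_1(n)\ge\frac1C\sqrt{\frac{KLDn}{\ln U}} .$$

The proof is in Appendix C. It constructs a good policy that is penalized when two outcomes coincide. A query that raises the value of this policy by chance also makes such coincidences likely, and so the planner keeps the policy hidden.

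### 5.4 Discussion

When $U$ is polynomial in $n$, Theorem 3 gives $\Omega(\sqrt{KLn\ln|\mathcal F|}/\ln^{3/2}n)$. For $L\le2$, our setting contains $K$-armed contextual bandits, where any agent has worst-case regret $\Omega(\sqrt{Kn\ln|\mathcal F|/\ln K})$ for large $n$ (Agarwal et al., 2012). Therefore, for every $L$ and large $n$, Theorem 2 is tight up to logarithmic factors. The factor $\sqrt L$ in Theorem 3 is due to black-box access. On those instances, an agent that could inspect $\Pi_x$ would have no regret.

The bound does not depend on the size of the outcome spaces, except through $\beta$. It does not depend on the number of policies at all. Our optimality claim is for the worst case over classes of a given size. Particular classes, such as context-free models with finite supports, permit better rates.

The analysis also covers cost minimization with ratio $\alpha\ge1$. With reward equal to one minus cost, the planner guarantees $\alpha\sup V-(\alpha-1)$. The proof of Theorem 1 applies to this benchmark, with the error in Lemma 2 multiplied by $\alpha$.

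## 6 Related Work

Kveton et al. (2019a) introduced pseudo rewards as a general exploration method. Perturbed histories were later analyzed in linear and generalized linear bandits (Kveton et al., 2019b, 2020; Janz et al., 2024), and in classes of bounded eluder dimension (Ishfaq et al., 2021). Posterior sampling needs only a planner, and has Bayesian guarantees in factored problems (Osband and Van Roy, 2014). The frequentist method of Xu and Tewari (2020) calls the planner on an enlarged problem. Gipo changes only the input distributions.

Chen et al. (2016) and Agarwal et al. (2024) reduce learning to approximate planning in monotone problems. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) obtain near-optimal rates there. Harada et al. (2026) remove monotonicity, with bounds in terms of support sizes or level sets. These works concern fixed distributions and one draw per arm in a round, and in that setting the recent bounds are sharper than ours. Qin and Zhang (2026) allow general predictors in contextual combinatorial semi-bandits. To our knowledge, Theorem 2 is the first $\sqrt n$ bound for a black-box predictor and a black-box planner with no assumption on the form of the reward, and the role of repeated pairs was not known.

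The separation of estimation from decision making follows Foster and Rakhlin (2020) and Foster et al. (2021). Replaying past policies in the current context is due to Xu and Zeevi (2020). Levy et al. (2026) evaluate these policies in the newest model, as we do, to compute bonuses. Our use of $\rho$ is related to the analyses of linear Thompson sampling by Abeille and Lazaric (2017) and Hamdi and Bayati (2020). Lemma 4 is a finite-sample form of the classical expansion of root densities, and Lemma 5 is a variant of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024). Our online predictor combines a tempered posterior (Zhang, 2006) with a metric median (Hsu and Sabato, 2016).

## 7 Conclusions

Random pseudo outcomes turn a predictor and a planner into a bandit algorithm whose regret is optimal among planner-based agents, up to logarithmic factors. Our results are theoretical, and they need independent, observed pulls and a probe for each arm. We do not know whether one planner call per round suffices, or whether the approach extends to censored outcomes.

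## A Proof of Theorem 1

We use two standard facts. The squared Hellinger distance is subadditive over products. And for any $\varphi\in[0,1]$, the triangle inequality in $L^2$ gives
$$\sqrt{Q\varphi}\le\sqrt{P\varphi}+\sqrt2H(P,Q),\qquad\text{so}\qquad Q\varphi\le2P\varphi+4H^2(P,Q).\tag{1}$$

Write $V(\pi)=V(\pi,P)$. The probes contribute at most $Ka$ to the sum. For $k>Ka$, let $M_{i,k}=\sum_{j<k}h_i(\pi_j)$ and define
$$\gamma(M)=\begin{cases}1,&M<8a\lambda,\\ 2a/M,&M\ge8a\lambda,\end{cases}\qquad W_k(\pi)=2\sum_ih_i(\pi)\gamma(M_{i,k}),\qquad w_k=W_k(\pi_k).$$
Since $\gamma$ is non-increasing, $W_k(\pi)$ is non-increasing in $k$. Let
$$B_k=\max\big(\{0\}\cup\{V(\pi_j)-w_j:Ka<j<k\}\big).$$
This sequence is non-decreasing and lies in $[0,1]$.

**Sum of the widths.** Fix arm $i$, and recall that $h_i(\pi_k)\le a$. The steps with $M_{i,k}<8a\lambda$ contribute at most $8a\lambda+a$ to $\sum_kh_i(\pi_k)\gamma(M_{i,k})$. Any other step contributes at most $4a\ln(M_{i,k+1}/M_{i,k})$, because $z\le2\ln(1+z)$ on $[0,1]$. These terms telescope to at most $4a\lambda$. As $\lambda\ge1$,
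$$\sum_kw_k\le26Ka\lambda.\tag{2}$$

**Simulated counts.** Condition on $\pi_1,\dots,\pi_{k-1}$. Let $N$ be the counts in step $k$, and let
$$d_k=\min\Big\{1,\sum_iN_iH^2(P_i,Q_i^k)\Big\}.$$
The function $\min\{1,\cdot\}$ is subadditive, so Lemma 5 applied to each simulation gives $\mathbb E[d_k]\le5I_k$.

Let $G_k$ be the event that $N_i\ge M_{i,k}/2$ for all $i$ with $M_{i,k}\ge8a\lambda$. If the simulations were run in $P$, then $N_i$ would be a sum of independent variables in $[0,a]$ with total mean $M_{i,k}$. By the Chernoff bound, each such arm would then fail with probability at most $\exp[-M_{i,k}/(8a)]\le1/m$. The simulations are run in $Q^k$, so we apply (1) and get $\mathbb P(\bar G_k)\le2K/m+4I_k$.

**One step.** Now condition also on the simulations in step $k$, and suppose that $G_k$ occurs. Lemmas 2 and 3 hold with $d_k$ in place of $\delta$, since both claims are trivial when $d_k=1$. On $G_k$, we have $u_i\le\gamma(M_{i,k})$. So for all $\pi$,
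$$|V(\pi,\tilde Q)-V(\pi)|\le W_k(\pi)+7d_k.\tag{3}$$

Define $X=V(\pi_k,\tilde Q)-B_k+7d_k$. For any $Ka<j<k$, the choice of $\pi_k$ and (3) give
$$V(\pi_k,\tilde Q)\ge V(\pi_j,\tilde Q)\ge V(\pi_j)-w_j-7d_k .$$
Therefore, $X\ge0$. By (3) again, $X\le V(\pi_k)+w_k+14d_k-B_k$. Since $V(\pi_k)\le B_{k+1}+w_k$, it follows that
$$B_k\le V(\pi_k)+w_k+14d_k,\qquad X\le B_{k+1}-B_k+2w_k+14d_k.\tag{4}$$

Let $\rho$ be the function in Lemma 2 for $\pi^*$. By the guarantee of the planner and $X\ge0$,
$$\alpha V(\pi^*)-324\lambda d_k-2a/m\le\mathbb E[\rho V(\pi_k,\tilde Q)]\le\mathbb E[\rho(B_k+X)]\le B_k+c\,\mathbb E[X].$$
We substitute (4), bound the regret by $1$ on $\bar G_k$, and remove the conditioning. This yields
$$\mathbb E[\alpha V(\pi^*)-V(\pi_k)]\le\mathbb E\big[c(B_{k+1}-B_k)+(2c+1)w_k+(14c+14+324\lambda)d_k\big]+\mathbb P(\bar G_k)+\frac{2a}{m}.$$
Finally, we sum over $k$. The increments of $B_k$ sum to at most $1$, and $c=O(\lambda)$. The claim follows from (2) and our bounds on $\mathbb E[d_k]$ and $\mathbb P(\bar G_k)$. ∎

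## B Proof of Theorem 2

**Online predictor.** Condition on the past, $x_t$, and $Q_t$. Each $I_k$ is at most $\sum_{j\le m}H^2(P(x_t)^{\pi_j},Q_t^{\pi_j})$, and $\pi^{(t)}$ is uniform among $\pi_1,\dots,\pi_m$. By Theorem 1, the expected regret in round $t$ is at most
$$CKa\lambda^2/m+Cm\lambda\,\mathbb E\big[H^2(P(x_t)^{\pi^{(t)}},Q_t^{\pi^{(t)}})\big].$$
We sum over $t$ and get the claim.

**Offline predictor.** Let $b=\lfloor n/m\rfloor$. After the last round, draw a fresh context $x$ and run a fresh rehearsal with $Q^1(x),\dots,Q^m(x)$. Given all data, the law of $(x,\pi_j)$ is determined by $Q^1,\dots,Q^j$, and it equals $\Lambda_t$ for every round $t$ in block $j$.

This has two consequences. The expected regret of block $j$ is $b$ times that of $\pi_j$. And $b\,\mathbb E[I_k]\le\beta$, by the guarantee of the predictor. We apply Theorem 1 given the data and $x$, multiply by $b$, and add $m$ for the leftover rounds. This gives $R_\alpha(n)\le CbKa\lambda^2+Cm\lambda\beta+m$.

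**Tuning.** We may assume that $n\ge\max\{6,Ka\beta\ln^3n\}$, since otherwise the second bound follows from $R_\alpha(n)\le n$. Then $m=\lceil\sqrt{Kan\ln n/\beta}\rceil$ lies in the allowed range and yields that bound.

**Finite classes, offline.** For $F\in\mathcal F$, let $\ell_t(F)$ be the square root of the likelihood ratio of $F$ to $P$ in round $t$. Given the past, $x_t$, and $\pi^{(t)}$, its mean is $1-\varepsilon_t(F)$, where $\varepsilon_t(F)$ is the squared Hellinger distance between the two transcript laws. Let $\bar\varepsilon_t(F)$ be the average of this distance under $\Lambda_t$.

For each $F$, the product $\prod_{s\le t}\ell_s(F)e^{\bar\varepsilon_s(F)}$ has mean at most $1$. By Jensen's inequality, the logarithm of its maximum over $\mathcal F$ has mean at most $\ln|\mathcal F|$. The maximum likelihood estimate satisfies $\prod_s\ell_s\ge1$. So its error is at most $\ln|\mathcal F|$.

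**Finite classes, online.** Let $\nu_t(F)\propto\prod_{s<t}\ell_s(F)$. This distribution can be computed without knowing $P$. Let $Z_t$ be the average of $\prod_{s\le t}\ell_s(F)$ over $\mathcal F$. By Jensen's inequality, $\mathbb E[\ln(Z_t/Z_{t-1})]\le-\mathbb E[\nu_t\varepsilon_t]$. Since $Z_n\ge1/|\mathcal F|$,
$$\mathbb E\sum_t\nu_t\varepsilon_t\le\ln|\mathcal F| .$$

Fix round $t$ and omit $x_t$. For arm $i$, let the *radius* of a distribution $R$ be the smallest $r$ such that $\nu_t(H(F_i,R)\le r)>1/2$. We predict the element $Q_i$ of $\{F_i:F\in\mathcal F\}$ with the smallest radius.

Let $r$ be the radius of $P_i$. The balls of radius $r$ around $P_i$ and $Q_i$ intersect, so $H(P_i,Q_i)\le2r$. By minimality, $\nu_t(H(P_i,F_i)\ge r)\ge1/2$. Thus, for each arm, $H^2(P_i,F_i)\ge H^2(P_i,Q_i)/4$ with $\nu_t$-probability at least $1/2$. Now $\min\{1,\theta z\}\ge\theta\min\{1,z\}$ for $\theta\in[0,1]$. Therefore, on every transcript,
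$$\min\Big\{1,\sum_{\text{pulls}}H^2(P_i,Q_i)\Big\}\le8\,\mathbb E_{F\sim\nu_t}\min\Big\{1,\sum_{\text{pulls}}H^2(P_i,F_i)\Big\}.$$
We take expectations under $P^{\pi^{(t)}}$ and apply both halves of Lemma 5. The error in round $t$ is at most $960\,\nu_t\varepsilon_t$, and so the total error is at most $960\ln|\mathcal F|$. ∎

## C Proof of Theorem 3

Let $k\ge2$ be the largest integer with $\binom{k+1}2\le L$, and let $\ell=\binom k2$. Then $\ell\ge L/6$. Let $t$ be the smallest even integer with $2^t\ge4U$, and set
$$\Delta=\sqrt{\frac{K\ell D}{1728\,tn}},\qquad\gamma=\sqrt{\frac{\Delta\ell}{12t}},\qquad\theta=\frac{3\Delta}{\gamma}.$$
Then $K/(16\theta^2)=n\Delta/D$. Our assumption on $n$ gives $\Delta\le1/4$, $\gamma\le1/10$, and $\theta\le1/2$.

Let $S$ be the smallest power of two with $S\ge\max\{t,\ell/\Delta\}$. Define $g:[S]\to\{\pm1\}$ by one fixed bit of a uniformly random polynomial of degree less than $t$ over the field with $S$ elements. These signs are $t$-wise independent. So for any $d\in\mathbb R^S$, we have $\mathbb E\langle g,d\rangle^t\le t^{t/2}\|d\|_2^t$, and
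$$\mathbb P\big(\langle g,d\rangle>2\sqrt t\,\|d\|_2\big)\le2^{-t}\le1/(4U).\tag{5}$$

**The problem.** The contexts are uniform on $[D]$. Each context has an independent secret $(i,g)$, where $i$ is uniform on $[K]$. An outcome is a pair $(z,s)\in[S]\times\{\pm1\}$. All arms are uniform, except that arm $i$ has $\mathbb E[s\mid z]=\theta g(z)$. The class of all such models has size at most $(KS^t)^D$, which satisfies the stated bound.

A probe pulls its arm once and earns $0$. The set $\Pi_x$ contains two policies. The *safe* policy pulls nothing and earns $1/2$. The *secret* policy pulls arm $i$ exactly $k+1$ times and earns
$$\mathbb 1\{z_1,\dots,z_k\text{ are distinct}\}\,\big(1/2-\Delta+\gamma s_{k+1}g(z_{k+1})\big).$$
Its true value is at least $(1-\ell/S)(1/2+2\Delta)\ge1/2+\Delta$. The planner returns the secret policy when its value in the queried model exceeds $1/2$. We call such a query *revealing*.

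**Revealing queries are rare.** Let $R$ be the queried distribution of arm $i$, and let $R(z)$ be its marginal. Define $d_z=R(z,1)-R(z,-1)$ and $\mu=\ell\sum_zR(z)^2$. Then $\|d\|_2^2\le\mu/\ell$.

The number of equal pairs among $z_1,\dots,z_k$ has mean $\mu$. Its second moment is at most
$$\mu+k(k-1)(k-2)\sum_zR(z)^3+\mu^2\le\mu+(2\mu)^{3/2}+\mu^2\le5\max\{\mu,\mu^2\}.$$
So this number is positive with probability at least $\min\{\mu,1\}/5$.

In a revealing query, the second factor of the reward has mean above $1/2$. It follows that
$$\gamma\langle g,d\rangle-\min\{\mu,1\}/10>\Delta .$$
This is impossible if $\mu\ge1$, because $\gamma\le1/10$. If $\mu<1$ and $\langle g,d\rangle\le2\sqrt{t\mu/\ell}$, the left-hand side is at most $10\gamma^2t/\ell<\Delta$. By (5), a query that is independent of the secret is revealing with probability at most $1/(4U)$.

**Probes are slow.** Fix a context $x$, and condition on the sequence of contexts and the other secrets. Let $T=\lfloor K/(8\theta^2)\rfloor$. Consider a *mute* run, in which the planner always returns the safe policy for $x$, stopped just before probe number $T+1$ in context $x$. The actual run agrees with it up to the first revealing query for $x$.

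Suppose first that all arms in context $x$ are uniform. Then the mute run is independent of $(i,g)$. It contains a revealing query with probability at most $1/4$, and probes arm $i$ at most $T/K$ times in expectation.

Each probe of arm $i$ contributes $-\frac12\ln(1-\theta^2)\le\theta^2$ to the KL divergence between this run and the mute run in the true model. The total is at most $1/8$. By Pinsker's inequality, the mute run in the true model contains a revealing query with probability at most $1/2$.

So with probability at least $1/2$, the agent either makes $T+1$ probes in context $x$, or never obtains its secret policy. The first case costs at least $(T+1)/2\ge n\Delta/D$. The second costs at least $n_x\Delta$, where $n_x$ is the number of rounds with context $x$. No round has negative regret, and $\mathbb E[\min\{n_x,n/D\}]\ge n/(2D)$. We sum over the contexts and get $R_1(n)\ge n\Delta/4$ on average over the secrets. ∎

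## D Optimism and Concentration

Fix a policy $\pi$, a function $\varphi(\tau)\in[0,1]$, and a model $Q$. Imagine a table with $a$ independent cells per arm, where pull $j$ of arm $i$ reads cell $(i,j)$. Let $f$ be the value of $\varphi$ as a function of the table, averaged over the seed. Define
$$f_{i,j}(y)=\mathbb E_Q[f\mid\text{cell }(i,j)=y]-\mathbb E_Q[f],\qquad g_i=\sum_{j=1}^af_{i,j},\qquad\sigma_i^2=Q_ig_i^2 .$$
Here $f_{i,j}(y)$ is defined for every $y$, by integrating out the other cells.

Whether a cell is read does not depend on its content. So $|f_{i,j}|$ is at most the probability that the cell is read, and $|g_i|$ is at most the expected number of pulls of arm $i$ in $Q$. Moreover, the functions $f_{i,j}$ are mutually orthogonal projections of $f$, whose variance is at most $1/4$. Therefore,
$$Q_ig_i=0,\qquad|g_i|\le a,\qquad\sum_i\sigma_i^2\le a\sum_{i,j}Q_if_{i,j}^2\le a/4.\tag{6}$$

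We first prove Lemmas 2 and 3, and then Lemmas 4 and 5.

*Proof of Lemma 2.* Take $\varphi=r_\pi$ and write $V(\cdot)=V(\pi,\cdot)$. Let $\eta=1/(36\lambda)$ and $s=\sum_i\sigma_i^2/N_i\le1/4$. Define the distributions
$$R_i=(1+\eta g_i/a)Q_i,\qquad Q_i'=(1-u_i)Q_i+u_iR_i=(1+\eta g_i/N_i)Q_i .$$

First, we show that $Q'$ is optimistic. We have $Q_i'g_i=\eta\sigma_i^2/N_i$ and $H^2(Q_i',Q_i)\le\eta^2\sigma_i^2/(2N_i^2)$. By (9) and $N_i\ge a$,
$$V(Q')\ge V(Q)+\eta s-3.5\eta^2s\ge V(Q)+\eta s/2 .$$
By (8) and $\sigma_i\sqrt{8e_i}\le\eta\sigma_i^2/(4N_i)+8N_ie_i/\eta$, we also have $V(P)\le V(Q)+\eta s/4+9\delta/\eta$. Hence
$$V(Q')\ge V(P)+\eta s/4-324\lambda\delta.\tag{7}$$

Second, we show that tilted garbage imitates $Q'$. Let $\kappa^*$ be the largest grain with $a\kappa^*\le\max\{\eta s/4,\,a/m\}$. It exists and is below $1$, so $\kappa^*\ge\eta s/(8a)$. Fix this grain, and let $\nu$ be the law under which the pseudo outcomes of each arm $i$ are drawn from $R_i$.

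A pull from $\tilde Q_i$ selects either a fresh draw from $Q_i$ or one of the pseudo outcomes, each with probability $u_i/b_i\le\kappa^*$. Modify this process so that a pseudo outcome that was already used is replaced by a fresh draw from $R_i$. Under $\nu$, every pull of arm $i$ in the modified process has law $Q_i'$ given the past. The two processes agree until the first replacement. Pull $j$ of an arm causes a replacement with conditional probability at most $(j-1)\kappa^*$, and these numbers sum to at most $L\kappa^*$ along any transcript. With (7),
$$\mathbb E_\nu[V(\tilde Q)]\ge V(Q')-L\kappa^*\ge V(P)-324\lambda\delta-a/m .$$

Third, we bound the density of $\nu$ with respect to the actual law of the pseudo outcomes at grain $\kappa^*$. It is $Z=\prod_{i,l}(1+z_{i,l})$, where $z_{i,l}=\eta g_i(Y_{i,l})/a$. Under the actual law, these variables are independent, centered, and bounded by $\eta$. By (6) and $b_i\le1+u_i/\kappa^*$, their total variance is
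$$\frac{\eta^2}{a^2}\sum_ib_i\sigma_i^2\le\frac{\eta^2}{4a}+\frac{\eta^2s}{a\kappa^*}\le9\eta .$$
We use $1+z\le e^z$, and $e^x\le1+x+x^2$ for $|x|\le1$, to get
$$\mathbb E_\nu[Z^\lambda]=\mathbb E[Z^{\lambda+1}]\le\exp[9\eta(\lambda+1)^2]\le e^\lambda .$$
By Markov's inequality, $\nu(Z>e^2)\le1/m$. Now let
$$\rho=(\lceil\log_2m\rceil+1)\,\mathbb 1\{\kappa=\kappa^*\}\,Z\,\mathbb 1\{Z\le e^2\}.$$
Then $0\le\rho\le c$, $\mathbb E[\rho]\le1$, and $\mathbb E[\rho V(\tilde Q)]\ge\mathbb E_\nu[V(\tilde Q)]-1/m$. ∎

*Proof of Lemma 3.* Let $\omega(\tau)=1-\prod_{\text{pulls}}(1-u_i)$. Since $\tilde Q_i\ge(1-u_i)Q_i$, we have $\tilde Q^\pi\ge(1-\omega)Q^\pi$ as measures. Thus
$$V(\pi,\tilde Q)\le Q^\pi\varphi,\qquad\text{where }\varphi=(1-\omega)r_\pi+\omega\in[0,1].$$
We apply (8) to $\varphi$ with the roles of $P$ and $Q$ exchanged. In that case, $\sigma_i^2\le h_i(\pi)^2\le ah_i(\pi)$, and so
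$$\sigma_i\sqrt{8e_i}\le\sigma_i^2/N_i+2N_ie_i\le u_ih_i(\pi)+2N_ie_i .$$
It follows that $Q^\pi\varphi\le P^\pi\varphi+\sum_iu_ih_i(\pi)+7\delta$. Finally, $P^\pi\varphi\le V(\pi,P)+\sum_iu_ih_i(\pi)$. This proves one direction. The other follows by replacing $r_\pi$ with $1-r_\pi$. ∎

**Lemma 4.** *Let $g_i$ and $\sigma_i$ be defined from $\pi,\varphi,Q$ as above. For any model $P$, with $e_i=H^2(P_i,Q_i)$,*
$$|P^\pi\varphi-Q^\pi\varphi|\le\sum_i\big(\sigma_i\sqrt{8e_i}+5ae_i\big),\tag{8}$$
$$P^\pi\varphi-Q^\pi\varphi\ge\sum_i\big(P_ig_i-7ae_i\big).\tag{9}$$

*Proof.* Index the cells by $v$. Let $p_v,q_v$ be the densities of cell $v$ in the two models, and let $p,q$ be the product densities. Write $e_v$ for the distance of the corresponding arm, and let $E=\sum_ve_v=a\sum_ie_i$.

Define $\psi_v=\sqrt{p_v}-(1-e_v)\sqrt{q_v}$. This function is orthogonal to $\sqrt{q_v}$, and $\|\psi_v\|^2=2e_v-e_v^2$. So $\Psi=\sum_v\|\psi_v\|^2$ lies in $[2E-E^2,2E]$. We approximate $\sqrt p$ by
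$$A=\sqrt q+\sum_v\psi_v\prod_{v'\ne v}\sqrt{q_{v'}} .$$
Its terms are orthogonal, so $\|A\|^2=1+\Psi$. Any product of the numbers $1-e_v$ is at least $1-E$, so $\langle\sqrt p,A\rangle\ge(1-E)(1+\Psi)$. Therefore,
$$\|\sqrt p-A\|^2\le2E-\Psi+2E\Psi\le5E^2 .$$

Let $\bar f=f-\mathbb E_Q[f]$. Then
$$P^\pi\varphi-Q^\pi\varphi=2\int\bar f\sqrt q\,(A-\sqrt q)+2\int\bar f\sqrt q\,(\sqrt p-A)+\int\bar f\,(\sqrt p-\sqrt q)^2 .$$
The second term is at most $\sqrt5E$ in absolute value, because $\|\bar f\sqrt q\|\le1/2$. The third is at most $2E$ in absolute value. Since $Q_ig_i=0$, the first term equals $\sum_i\xi_i$, where
$$\xi_i=2\int g_i\sqrt{q_i}\,(\sqrt{p_i}-\sqrt{q_i}).$$
The Cauchy–Schwarz inequality gives $|\xi_i|\le\sigma_i\sqrt{8e_i}$, which proves (8). Moreover, $\xi_i=P_ig_i-\int g_i(\sqrt{p_i}-\sqrt{q_i})^2\ge P_ig_i-2ae_i$, which proves (9). ∎

**Lemma 5.** *For any policy $\pi$ and models $P,Q$, let $J=P^\pi\min\{1,\sum_{\mathrm{pulls}}e_i\}$. Then*
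$$J/5\le H^2(P^\pi,Q^\pi)\le24J .$$
*By symmetry, the same holds when $J$ is defined with $Q^\pi$.*

*Proof.* Write $H=H(P^\pi,Q^\pi)$. Let $Z=\prod_{\text{pulls}}\sqrt{q_i/p_i}$ and $\Gamma=\prod_{\text{pulls}}(1-e_i)$. Under $P^\pi$, we have $\mathbb E[Z]=1-H^2$ and $\mathbb E[Z^2]\le1$. By conditioning on one pull at a time, we also have $\mathbb E[Z/\Gamma]\le1$, where $0/0=0$.

Hölder's inequality applied to $Z=(Z/\Gamma)^{1/3}(Z^2)^{1/3}\Gamma^{1/3}$ gives $1-H^2\le(\mathbb E\Gamma)^{1/3}$. Thus
$$H^2\ge\mathbb E[1-\Gamma]/3\ge(1-1/e)J/3\ge J/5 .$$

For the upper bound, let $\pi'$ be $\pi$ cut just before the first pull that would raise the running sum of the $e_i$ above $1/2$. Let $\varphi=\min\{1,2\sum e_i\}$, where the sum includes the cancelled pull. This is a function of the transcript of $\pi'$, and $\Phi=P^{\pi'}\varphi\le2J$.

Let $G$ be the model with $G_i\propto\sqrt{p_iq_i}$ on the arms that $\pi'$ can pull. Then $\sqrt{dP^{\pi'}dQ^{\pi'}}=\Gamma\,dG^{\pi'}$ and $\Gamma\ge1/2$. Uncut transcripts are transcripts of $\pi$ and satisfy $\Gamma\ge1-\varphi$. Cut transcripts have $\varphi=1$. Hence $1-H^2\ge G^{\pi'}(1-\varphi)$. By the Cauchy–Schwarz inequality and (1),
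$$H^2\le G^{\pi'}\varphi\le2\sqrt{P^{\pi'}\varphi\cdot Q^{\pi'}\varphi}\le2\sqrt\Phi\,\big(\sqrt\Phi+\sqrt2H\big).$$
We solve for $H$ and get $H^2\le(2+\sqrt2)^2\Phi\le24J$. ∎
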